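# Importance sampling for basket options with explicit feedback networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much importance sampling can achieve, uniformly in the dimension, for events $\{\varphi(Z)\ge L\}$, where $Z$ is standard Gaussian and $\varphi$ is convex with bounded gradient and Laplacian. This covers out-of-the-money basket and Asian calls in Black–Scholes models with arbitrary correlations. Let $p$ be the normalized price and $\eta$ the ratio of the Laplacian bound to $L$. For a basket, $\eta$ is at most the largest variance of a log-price divided by the log-moneyness, a quotient that we require to be at most $1/3$. We construct an unbiased estimator with relative variance at most $p^{-\eta\log(e/\eta)}$, up to a polynomial in $\log(1/p)$ and $1/L$, for any number of assets and fixing dates. Its drifts are shallow softmax networks in feedback form, whose weights are read off the model. They require neither training nor a search for dominating points. As $\eta\to0$, the exponent is optimal, including its constant, among all algorithms that query $\varphi$. For explicitly given baskets, we prove that pricing within a factor of two is NP-hard, and that an exponent of order $\eta$ is necessary under the randomized exponential time hypothesis.

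**Keywords:** basket option, computational complexity, feedback drift, importance sampling, sums of lognormals

**Subjclass:** 60G15, 65C05, 68Q17, 91G20, 91G60

## 1 Introduction

Pricing a basket or Asian call in a multivariate Black–Scholes model amounts to computing $\mathbb E[(S-K)^+]$, where, with the forward normalized to one,

$$S=\sum_{i=1}^d w_i\exp\big(\langle a_i,Z\rangle-|a_i|^2/2\big).\tag{1.1}$$

Here $Z$ is standard Gaussian in $\mathbb R^n$, the weights are positive and sum to one, and $i$ runs through all pairs of an asset and a fixing date. Since $d$ and $n$ tend to be large, one usually resorts to simulation. Out of the money this becomes expensive, because the sample size must exceed the reciprocal of the exercise probability.

Importance sampling counters this by adding a drift to the noise and reweighting the payoff. Arandjelović, Rheinländer & Shevchenko [2] parametrize deterministic drifts by feedforward neural networks, and prove that these approximate the best drift in Cameron–Martin space. Their theorem leaves open how good that drift is and how costly it is to find. They obtain variance reductions for baskets of up to 1,000 assets, but report that the method struggles with a straddle, whose rare event is a union of two events. They leave adapted drifts and the choice of architecture to future work.

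The difficulty of the straddle is already present in basket calls. Their exercise region is the complement of a convex set, hence a union of half-spaces, and we will see that finding the most likely of these is NP-hard. We therefore ask how much variance reduction can be guaranteed for all baskets at once, counting the cost of constructing the sampling measure.

Write $\sigma=\max_i|a_i|$, $L=\log K$ and $p=\mathbb E[(S/K-1)^+]$, and assume that $\eta=\sigma^2/L\in(0,1/3]$. We prove that $p$ can be estimated with relative error $\varepsilon$ from

$$\varepsilon^{-2}\,\mathrm{poly}\big(\log(1/p),1/L\big)\;p^{-\eta\log(e/\eta)}\tag{1.2}$$

samples, each of polynomial cost. The polynomial in (1.2) is universal: it does not depend on $d$, $n$, the weights or the correlations.

### 1.1 Outline of the paper and main results

In Section 2, we isolate the properties of $\log S$ that we need, namely convexity and bounds on the gradient and the Laplacian. Proposition 2.4 presents the main idea in continuous time. The gradient of a convex function, evaluated at the rescaled current state, is a drift that competes with all deterministic drifts simultaneously. Its loss is governed by the Laplacian and not by the dimension.

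Section 3 turns this idea into an estimator with finitely many steps. Theorem 3.7 is our main variance bound. It uses a rough guess of the price, which Corollary 3.8 removes to give (1.2).

Section 4 contains two lower bounds. Theorem 4.1 shows that the exponent in (1.2) is asymptotically sharp for the class of Section 2. Theorem 4.2 concerns actual baskets. It establishes NP-hardness and, under the randomized exponential time hypothesis, optimality of the exponent up to a factor of order $\log(e/\eta)$. Both theorems apply to arbitrary algorithms, and so to any way of training a network.

We conclude in Section 5. The appendix recalls some Gaussian inequalities and contains all proofs.

### 1.2 Related literature

Deterministic drifts derived from large deviations were developed for option pricing in [8, 10]. They can fail when an event occurs in several ways [9]. The classical remedy is a mixture over all dominating points [20], which presupposes that these can be listed. Recent refinements of the mean shift include [15, 23].

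The closest results concern the right tail of (1.1). The estimators of [3, 5, 11], and of [17] for Gaussian fields, are efficient as $K\to\infty$ with the model held fixed. In that limit the best of them are sharper than (1.2). Botev, Salomone & Mackinlay [5] demonstrate that such guarantees can be misleading at finite strikes. Small-noise asymptotics for a fixed field are studied in [16]. We know of no earlier bound of the form (1.2) that is uniform over baskets, and of no corresponding lower bound.

Feedback drifts generated by subsolutions are due to Dupuis & Wang [6]; see [21] for non-asymptotic estimates. Our potential is a subsolution in their sense. What is new is that it is explicit for every convex $\varphi$ and that its second-order term has a dimension-free bound. In discrete time, we analyze it by the telescoping argument familiar from online learning [1]. We combine several drifts through mixture weights as in [19].

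That a measure of complexity can replace the dimension is a theme of Eldan's work on nonlinear large deviations [7]. He & Zhang [12] show that sampling from general smooth densities takes exponentially many queries in the dimension. Vence-Nogueira [22] finds the dimension-free complexity $\Theta(Ge^{G^2/8})$ for Gaussian tilts by $G$-Lipschitz functions. Proposition 2.4 shows that convexity and a bounded Laplacian permit importance weights that are polynomial in $G$. Like the lower bounds in [12, 22], our Theorem 4.1 hides a perturbation at an unknown location.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\Delta$ for the Laplacian and $\mathcal E$ for the Doléans exponential. The letter $C$ denotes absolute constants. A *query* is an evaluation of $\varphi$ and $\nabla\varphi$ at one point. Upper bounds on cost assume exact real arithmetic and exact Gaussian sampling.

## 2 Convex functionals and feedback drifts

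In this section, we fix the setting and explain the mechanism behind the estimator.

**General Assumption 2.1.** The function $\varphi\in C^2(\mathbb R^n)$ is convex and nonconstant, and there are known constants $\sigma,\Gamma,L>0$ such that

$$\varphi(0)\le0,\qquad|\nabla\varphi|\le\sigma,\qquad\Delta\varphi\le\Gamma,\qquad L\ge3\max\{\sigma^2,\Gamma\}.$$

The payoff $F$ is either the call $(e^{\varphi-L}-1)^+$ or the digital $\mathbf 1_{\{\varphi\ge L\}}$. We set

$$p=\mathbb E[F(Z)],\qquad\eta=\frac\Gamma L,\qquad\theta=\eta\log\frac e\eta,\qquad\kappa=1+\frac1L+\log\frac1p.$$

Note that $\theta<1$, and that $\theta\to0$ as $\eta\to0$.

**Example 2.2** (Basket and Asian options). Let $\varphi(Z)=\log S$ with $S$ as in (1.1). Let $\pi(z)$ be the probability vector with $\pi_i(z)\propto w_i\exp(\langle a_i,z\rangle-|a_i|^2/2)$. Then $\varphi$ is convex, $\varphi(0)\le0$, and for every $c\in\mathbb R^n$,

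$$\nabla\varphi=\sum_i\pi_ia_i,\qquad\Delta\varphi=\sum_i\pi_i|a_i-\nabla\varphi|^2\le\max_i|a_i-c|^2.$$

We may thus always take $\sigma=\max_i|a_i|$ and $\Gamma=\sigma^2$. A query costs $O(nd)$ operations. Only joint normality of the log-prices is used, so deterministic time changes and time-dependent correlations are covered.

For an Asian option on one asset with maturity one, the $a_i$ correspond to functions $\sigma\mathbf 1_{[0,t_i]}$ in $L^2[0,1]$. The choice $c\equiv\sigma/2$ gives $\Gamma=\sigma^2/4$. For the Black–Scholes example of [2], with spot 50, strike 70, rate 5% and volatility 25%, we get $\eta\approx0.05$ and $\theta\approx0.2$.

**Example 2.3** (Deterministic drifts may not help). Take $n=1$, $d=2$, equal weights and $a_1=-a_2=\sigma$. Then $F$ is even. Under a deterministic drift $h$, the second moment of the estimator is

$$\mathbb E\big[F^2(Z)e^{-hZ+h^2/2}\big]=e^{h^2/2}\,\mathbb E\big[F^2(Z)\cosh(hZ)\big]\ge\mathbb E[F^2(Z)].$$

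Hence the optimal deterministic drift is zero, however small $\eta$ is.

The next result treats payoffs $e^f$ with $f$ convex, such as powers of a basket. It is not needed later, but its short proof is the model for Section 3.

**Proposition 2.4.** *Let $f\in C^2(\mathbb R^n)$ be convex with $|\nabla f|\le G$ and $\Delta f\le T$, where $G,T>0$. Let $B$ be a standard Brownian motion, and set*

$$b_t=\nabla f\Big(\frac{B_t}{\alpha+(1-\alpha)t}\Big),\qquad\alpha=\frac T{T+G^2}.$$

*Then the importance sampling estimator with drift $b$ satisfies, almost surely,*

$$\frac{e^{f(B_1)}}{\mathcal E(\int b^\top\mathrm dB)_1}\le e^T\Big(1+\frac{G^2}T\Big)^{T/2}\,\mathbb E\big[e^{f(B_1)}\big].$$

One could dominate a call by a multiple of a power $S^k$ and apply Proposition 2.4. This is insufficient in general, since the moments of $S$ may be determined by scenarios far beyond the strike. We work instead with the half-spaces contained in the exercise region. Define

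$$y(z)=L+\langle\nabla\varphi(z),z\rangle-\varphi(z),\qquad R=\min\{|z|:\varphi(z)\ge L\}.$$

The distance $R$ is finite because a nonconstant convex function is unbounded above. By convexity,

$$\varphi(x)-L\ge\langle\nabla\varphi(z),x\rangle-y(z),\qquad x,z\in\mathbb R^n,\tag{2.5}$$

with equality for $x=z$. We also set $\ell=\min\{L,1\}$ and introduce the decreasing function

$$\underline p(v)=\frac{\ell\,e^{-v/2}}{14(1+\sqrt v)^3},\qquad v\ge0.$$

**Lemma 2.6.** *Under Assumption 2.1:*

*(a) $R\ge L/\sigma$, and $y(z)\ge\max\{L,R|\nabla\varphi(z)|\}$ for all $z$;*

*(b) $p\ge\underline p(R^2)$;*

*(c) $p\le\exp(-L^2/(3\sigma^2))$ and $\mathbb E[F^2(Z)]\le1$.*

The estimator will not use the value of $R$. Part (b) converts any upper bound on the price into a lower bound on $R$, and that will suffice.

## 3 Importance sampling with feedback networks

### 3.1 Construction of the sampling measure

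Fix a guess $q\in(0,1]$ for $p$, and define

$$\begin{gathered}
N=\max\Big\{\frac{L^2}{\sigma^2},\ \min\{v\ge0:\underline p(v)\le q\}\Big\},\qquad u_*=\sigma\sqrt N,\\
\lambda=2+2\log\frac1q,\qquad m=\lceil\lambda N(1+N)\rceil,\qquad\tau_j=\frac\eta{1-\eta}+\frac jm,\\
\mathcal K=\{1+i/\sigma:i=0,1,\dots,\lfloor\sigma N/L\rfloor\}.
\end{gathered}\tag{3.1}$$

The number $N$ stands in for $R^2$, $m$ is the number of steps, and $\mathcal K$ is a grid of gains. Note that $u_*\ge L$. For $y\ge L$, put $\bar y=\min\{y,u_*\}$ and

$$\psi(y)=\max_{L\le u\le u_*}\big(uy-u^2/2\big)=\bar yy-\bar y^2/2.$$

Given a gain $k$, a time $\tau$ and a state $x$, we choose a temperature $s=k\tau u/N$, where $u\in[L,u_*]$. Ideally, $u$ solves the scalar equation $u=\min\{y(x/s),u_*\}$. An approximate solution is enough, and we call $u$ *admissible* if

$$\frac{\tau k^2}N\Big(\psi\big(y(x/s)\big)-u\,y(x/s)+\frac{u^2}2\Big)\le\frac1m.\tag{3.2}$$

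An admissible value is found by bisection, as described in the proof of Theorem 3.7(c). We always use that value.

Under $\mathbb P$, let $X_0=0$, and let the increments $\xi_j=X_j-X_{j-1}$, $j=1,\dots,m$, be independent with law $\mathcal N(0,I_n/m)$. Then $X_m$ has the law of $Z$.

**Definition 3.3.** For $k\in\mathcal K$, let $s_j^k$ be the temperature for $(k,\tau_j,X_{j-1})$, and set

$$b_j^k=k\,\nabla\varphi\big(X_{j-1}/s_j^k\big),\qquad D^k=\exp\sum_{j=1}^m\Big(\langle b_j^k,\xi_j\rangle-\frac{|b_j^k|^2}{2m}\Big).$$

The sampling measure and the estimator are given by

$$\frac{\mathrm d\mathbb Q}{\mathrm d\mathbb P}=D=\frac1{|\mathcal K|}\sum_{k\in\mathcal K}D^k,\qquad Y_q=\frac{F(X_m)}D.$$

To sample from $\mathbb Q$, one draws $k$ uniformly and then generates $\xi_j\sim\mathcal N(b_j^k/m,I_n/m)$ successively.

**Remark 3.4** (The network). In Example 2.2, let $A$ be the matrix with rows $a_i^\top$, and let $\gamma_i=\log w_i-|a_i|^2/2$. The drift is

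$$x\longmapsto k\,A^\top\operatorname{softmax}(\gamma+Ax/s).$$

This is a feedforward network with one hidden layer of $d$ nodes, whose weights and biases are the model parameters.

**Remark 3.5** (The meaning of time). For a European basket with constant covariance, $X$ is the driving Brownian motion on a grid, and the drift is adapted in calendar time. For path-dependent options, $j$ is an auxiliary index. The driving path is then a sum of $m$ small Gaussian paths, each shifted by an element of Cameron–Martin space that depends on the preceding ones.

### 3.2 Variance and cost

The Itô correction in the proof of Proposition 2.4 is now replaced by

$$W^k=\sum_{j=1}^mW_j^k,\qquad W_j^k=ks_j^k\Big(\varphi\big(X_j/s_j^k\big)-\varphi\big(X_{j-1}/s_j^k\big)\Big)-\langle b_j^k,\xi_j\rangle.$$

**Proposition 3.6.** *Let $q\in[p,1]$. Then:*

*(a) For every path of $X$, there exists $k\in\mathcal K$ such that*

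$$\log D^k\ge k\big(\varphi(X_m)-L\big)+\frac{(1-\eta)N}2-W^k-\frac74;$$

*(b) $\|\exp W^k\|_{L^\lambda(\mathbb P)}\le e^{1/4}\,\eta^{-\eta N/2}$ for every $k\in\mathcal K$.*

Part (a) says that the density is large, up to the correction $W^k$, wherever the path ends in the exercise region. Part (b) bounds the correction, with $\eta N$ in the role of a dimension. Together they give our main result.

**Theorem 3.7.** *Under Assumption 2.1:*

*(a) $\mathbb E_{\mathbb Q}[Y_q]=p$ for every $q\in(0,1]$;*

*(b) If $q\in[p,1]$, then*

$$\mathbb E_{\mathbb Q}[Y_q^2]\le V(q):=14e^3\,\ell^{-1}|\mathcal K|^{3/2}(1+\sqrt N)^3\,q^{2-\theta}\le C\kappa^5q^{2-\theta};$$

*(c) If $q\in[p,1]$, one sample of $Y_q$ takes at most $C\kappa^5\log(2n)$ queries in expectation.*

*In particular, if $p\le q\le2p$, the relative variance of $Y_q$ is at most $C\kappa^5p^{-\theta}$ in every dimension.*

Since $V(q)$ is computable, a suitable guess can be found by successive halving.

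**Corollary 3.8.** *Let $\varepsilon,\delta\in(0,1/2]$. There is an algorithm which needs no information about $p$ and which, with probability at least $1-\delta$, returns $\hat p$ with $|\hat p-p|\le\varepsilon p$ after at most*

$$C\kappa^7\varepsilon^{-2}\log(1/\delta)\,p^{-\theta}$$

*samples, all drawn from estimators $Y_q$ with $q\ge p$.*

**Example 3.9** (Baskets with a common factor). Suppose that the volatility $\bar\sigma=|\sum_iw_ia_i|$ of the geometric average is positive. Jensen's inequality gives $\varphi(z)\ge\langle\sum_iw_ia_i,z\rangle-\sigma^2/2$, so $R\le7L/(6\bar\sigma)$. By Lemma 2.6(b),

$$p^{-\theta}\le14\,\ell^{-1}(1+R)^3\,(e/\eta)^{L\Gamma/\bar\sigma^2}.$$

If all volatilities equal $\sigma$, all correlations are at least $\rho>0$, and $\Gamma=\sigma^2$, then $L\Gamma/\bar\sigma^2\le L/\rho$. For fixed $L$ and $\rho$, the sample size in Corollary 3.8 is therefore polynomial in $1/\sigma$, with degree and constants independent of $d$ and $n$. By Lemma 2.6(c), crude Monte Carlo needs a sample size exponential in $1/\sigma^2$.

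## 4 Lower bounds

In this section, we show that a power of $1/p$ cannot be avoided. We say that an algorithm *succeeds* if it returns a number in $[p/2,2p]$.

### 4.1 Sharpness of the exponent

We first consider randomized algorithms that know $n,L,\sigma,\Gamma$ and access $\varphi$ through adaptive queries. A query may even reveal $\varphi$ in an arbitrarily small neighborhood of the query point. Computation is free.

**Theorem 4.1.** *For every $\varepsilon\in(0,1)$, there exists $\eta_0>0$ with the following property. Let $\eta\le\eta_0$, $L=1$ and $\sigma^2=\Gamma=\eta$, and fix either payoff. There are functions $\varphi_0$ satisfying Assumption 2.1, with arbitrarily small price $p$ and with $n\le\log(1/p)$, for which the following holds.*

*Suppose that an algorithm succeeds with probability at least $2/3$ for every $\varphi$ satisfying Assumption 2.1 with these parameters. If, on $\varphi_0$, it succeeds within $M$ queries with probability at least $2/3$, then*

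$$M\ge p^{-(1-\varepsilon)\theta}.$$

Corollary 3.8, Theorem 3.7(c) and Markov's inequality give an algorithm with $M\le p^{-\theta-o(1)}$ whenever $n\le\log(1/p)$. The optimal exponent is therefore $(1+o(1))\,\eta\log(1/\eta)$ as $\eta\to0$.

### 4.2 Hardness for explicitly given baskets

An algorithm that reads the parameters of a basket is not restricted to queries. Let the input now consist of rational $c_i>0$, $a_i\in\mathbb Q^n$ and $K$, with $S=\sum_ic_ie^{\langle a_i,Z\rangle}$. We set

$$p=\mathbb E[(S/K-1)^+],\qquad L=\log\frac K{\mathbb E[S]},\qquad\sigma=\max_i|a_i|,\qquad\eta=\frac{\sigma^2}L.$$

We use the randomized exponential time hypothesis (ETH) through the following consequence [13]. There exists $c_0>0$ such that no bounded-error algorithm solves the clique problem on graphs with $n$ vertices in time $O(e^{c_0n})$.

**Theorem 4.2.** *Consider inputs with $3\sigma^2\le L\le1$ and with $\kappa$ bounded by a suitable fixed polynomial in the input length. Then:*

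*(a) Computing a number in $[p/2,2p]$ is NP-hard;*

*(b) Under the randomized ETH, there exists $c>0$ such that no algorithm succeeds with probability $2/3$ on all such inputs in time $\mathrm{poly}(\text{input length})\cdot p^{-c\eta}$.*

**Remark 4.3.** The reduction also shows that computing the distance $R$ to the exercise region is NP-hard. Moreover, part (a) rules out, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, a general procedure that builds in polynomial time a sampler with polynomial cost and polynomial relative variance. The hard baskets have correlations of both signs.

## 5 Conclusion

We constructed an importance sampling estimator for convex Gaussian functionals whose relative variance does not depend on the dimension. For basket and Asian calls, its drifts are shallow networks that need no training. The exponent $\eta\log(e/\eta)$ is asymptotically optimal in the query model. For baskets, it is optimal up to a logarithmic factor under the randomized ETH.

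We have not optimized the powers of $\kappa$ or tested the estimator numerically. Where one known dominating point carries the price, a deterministic drift will be cheaper.

### 5.1 Outlook on further research

It remains open whether the logarithm in the exponent is necessary for baskets. Our results also exclude the range $L<3\sigma^2$, in which the exercise of a strongly diversified basket can still be rare. Finally, spread options, knock-out features and general stochastic volatility models lack the convexity on which (2.5) rests.

## Appendix A. Gaussian inequalities

We use three standard facts for $g\in C^2(\mathbb R^n)$ with bounded Hessian:

$$\begin{gathered}
\mathbb E[g(Z)]\le g(0)+\tfrac12\sup\Delta g,\\
\log\mathbb E\big[e^{tg(Z)}\big]\le t\,\mathbb E[g(Z)]+\tfrac{t^2}2\sup|\nabla g|^2,\\
\operatorname{Ent}\big(e^{g(Z)}\big)\le\tfrac12\mathbb E\big[|\nabla g(Z)|^2e^{g(Z)}\big].
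\end{gathered}\tag{A.1}$$

Here $\operatorname{Ent}(H)=\mathbb E[H\log H]-\mathbb E[H]\log\mathbb E[H]$ for integrable $H>0$. The first inequality follows from Itô's formula. The others are Gaussian concentration and the logarithmic Sobolev inequality [14, Chapter 5]. The next lemma is a form of Herbst's argument (cf. [4]).

**Lemma A.2.** *Let $g\in C^2(\mathbb R^n)$ be convex with $g(0)=0$, $\nabla g(0)=0$ and $\Delta g\le\beta$. If $\lambda>0$ and $\lambda\beta<1$, then*

$$\log\mathbb E\big[e^{\lambda g(Z)}\big]\le\frac{\lambda\beta}{2(1-\lambda\beta)}.$$

## Appendix B. Proofs

*Proof of Lemma A.2.* We may assume $\beta>0$. The Hessian lies between $0$ and $\beta I_n$, so $0\le g(z)\le\beta|z|^2/2$. Also

$$0\le g\big(z-\nabla g(z)/\beta\big)\le g(z)-|\nabla g(z)|^2/(2\beta),$$

which gives $|\nabla g|^2\le2\beta g$. The function $H(t)=\log\mathbb E[e^{tg(Z)}]$ is finite and smooth for $t<1/\beta$. The logarithmic Sobolev inequality yields $tH'-H\le t^2\beta H'$, that is, $(H/t)'\le\beta H'$. Integrating over $(0,\lambda)$, we obtain

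$$H(\lambda)/\lambda-\mathbb E[g(Z)]\le\beta H(\lambda).$$

Since $\mathbb E[g(Z)]\le\beta/2$ by (A.1), the claim follows. ∎

*Proof of Proposition 2.4.* Let $c=\log\mathbb E[e^{f(B_1)}]$. Bounding $f$ from below by its tangent at $z$ gives

$$f(z)-\langle\nabla f(z),z\rangle+|\nabla f(z)|^2/2\le c,$$

and in particular $f(0)\le c$. Put $\tau_t=\alpha+(1-\alpha)t$ and $z_t=B_t/\tau_t$. By Itô's formula for $\tau_tf(B_t/\tau_t)$, the logarithm of the estimator equals

$$\alpha f(0)+\int_0^1\Big((1-\alpha)\big(f(z_t)-\langle b_t,z_t\rangle\big)+\frac{|b_t|^2}2+\frac{\Delta f(z_t)}{2\tau_t}\Big)\mathrm dt.$$

This is at most

$$c+\frac{\alpha G^2}2+\frac{T\log(1/\alpha)}{2(1-\alpha)}.$$

Finally, $\alpha G^2\le T$ and

$$\frac{\log(1/\alpha)}{1-\alpha}=\Big(1+\frac T{G^2}\Big)\log\Big(1+\frac{G^2}T\Big)\le1+\log\Big(1+\frac{G^2}T\Big).\qquad∎$$

*Proof of Lemma 2.6.* (a) We have $\varphi(z)\le\sigma|z|$, so $R\ge L/\sigma$. Taking $x=0$ in (2.5) gives $y(z)\ge L$. For $|x|\le R$ we have $\varphi(x)\le L$, hence $\langle\nabla\varphi(z),x\rangle\le y(z)$. Maximizing over $x$ gives $R|\nabla\varphi(z)|\le y(z)$.

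(b) Choose $z_*$ with $|z_*|=R$ and $\varphi(z_*)=L$, and let $g=\nabla\varphi(z_*)$. By (a),

$$\langle g,z_*\rangle=y(z_*)\ge\max\{L,R|g|\}.$$

Thus $g$ is a positive multiple of $z_*$, and $|g|\ge L/R$. With the standard normal variable $\zeta=\langle Z,z_*\rangle/R$, inequality (2.5) reads $\varphi(Z)-L\ge|g|(\zeta-R)$. For both payoffs, it follows that $F(Z)\ge\ell v/(1+R)$ whenever $v=\zeta-R$ lies in $[0,1/(1+R)]$. On this interval $Rv+v^2/2\le1$, so

$$p\ge\frac\ell{1+R}\cdot\frac{e^{-R^2/2-1}}{\sqrt{2\pi}}\cdot\frac1{2(1+R)^2}\ge\underline p(R^2).$$

(c) For $k\ge1$, both payoffs satisfy

$$F\le e^{k(\varphi-L)}.\tag{B.1}$$

By (A.1), $\mathbb E[\varphi(Z)]\le L/6$, and so

$$\log\mathbb E\big[e^{k(\varphi(Z)-L)}\big]\le-5kL/6+k^2\sigma^2/2.$$

The choice $k=L/\sigma^2\ge3$ bounds $p$. The choice $k=2$, together with $F^2\le e^{2(\varphi-L)}$, bounds the second moment. ∎

For $q\in[p,1]$, Lemma 2.6 and (3.1) imply

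$$L^2/\sigma^2\le N\le R^2,\qquad N\le3\log(1/p),\qquad\underline p(N)\le q.\tag{B.2}$$

Indeed, both $v=R^2$ and $v=2\log(1/p)$ satisfy $\underline p(v)\le q$, while $L^2/\sigma^2\le\min\{R^2,3\log(1/p)\}$.

*Proof of Proposition 3.6(a).* Fix $k\in\mathcal K$ and omit it from the superscripts. For $u\in[L,u_*]$ and $s=k\tau u/N$, define

$$\Phi(\tau,x,u)=ks\big(\varphi(x/s)-L\big)+\frac{Ns^2}{2\tau},\qquad U(\tau,x)=\min_{L\le u\le u_*}\Phi(\tau,x,u).$$

We compare the potential $U$ with the linear functions

$$A_z(\tau,x)=k\langle\nabla\varphi(z),x\rangle-\frac{\tau k^2}N\psi(y(z)),\qquad z\in\mathbb R^n.$$

By (2.5),

$$\Phi(\tau,x,u)\ge k\langle\nabla\varphi(z),x\rangle-\frac{\tau k^2}N\Big(u\,y(z)-\frac{u^2}2\Big),$$

with equality for $z=x/s$. The definition of $\psi$ and condition (3.2) therefore give

$$U(\tau,x)\ge A_z(\tau,x)\quad\text{for all }z,\tag{B.3}$$

$$\Phi(\tau,x,u)\le A_{x/s}(\tau,x)+1/m\quad\text{for admissible }u.\tag{B.4}$$

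Since $N\le R^2$, Lemma 2.6(a) shows that $y(z)\ge\sqrt N|\nabla\varphi(z)|$. The same lower bound holds for $u_*$. Hence $\psi(y(z))\ge\bar y(z)^2/2\ge N|\nabla\varphi(z)|^2/2$, and

$$A_z(\tau_j,x)\le A_z(\tau_{j-1},x)-\frac{k^2|\nabla\varphi(z)|^2}{2m}.\tag{B.5}$$

Let $u_j$ be the admissible value used in step $j$. We apply (B.4), (B.5) and (B.3), in this order, with $z=X_{j-1}/s_j$:

$$\begin{aligned}
U(\tau_j,X_j)&\le\Phi(\tau_j,X_j,u_j)=\Phi(\tau_j,X_{j-1},u_j)+\langle b_j,\xi_j\rangle+W_j\\
&\le U(\tau_{j-1},X_{j-1})+\langle b_j,\xi_j\rangle-\frac{|b_j|^2}{2m}+W_j+\frac1m.
\end{aligned}$$

Moreover, $U(\tau_0,0)\le\Phi(\tau_0,0,L)\le-\tau_0k^2L^2/(2N)\le0$. Summing over $j$ gives

$$U(\tau_m,X_m)\le\log D^k+W^k+1.\tag{B.6}$$

It remains to choose $k$. Write $y=y(X_m)$ and $N'=N/\tau_m=(1-\eta)N$. Inequality (B.3) with $z=X_m$ yields

$$\begin{aligned}
U(\tau_m,X_m)-k\big(\varphi(X_m)-L\big)&\ge ky-\frac{k^2}{N'}\Big(\bar yy-\frac{\bar y^2}2\Big)\\
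&=k(y-\bar y)\Big(1-\frac{k\bar y}{N'}\Big)+\frac{N'}2-\frac{(N'-k\bar y)^2}{2N'}.
\end{aligned}$$

We have $N/L\ge N'/\bar y\ge(1-\eta)\sqrt N/\sigma\ge2$. So there is $k\in\mathcal K$ with $0\le N'/\bar y-k\le1/\sigma$. For this gain, $0\le N'-k\bar y\le\sqrt N$. In the last display, the first term is then nonnegative, and the subtracted term is at most $N/(2N')\le3/4$. Combining this with (B.6) proves the claim. ∎

*Proof of Proposition 3.6(b).* Condition on $X_0,\dots,X_{j-1}$. Under $\mathbb P$, the variable $W_j$ is a convex function of the standard Gaussian vector $\sqrt m\,\xi_j$. This function and its gradient vanish at the origin. Its Laplacian is at most

$$\frac{k\Gamma}{ms_j}=\frac{\Gamma N}{m\tau_ju_j}\le\beta_j:=\frac{\eta N}{m\tau_j}.$$

The numbers $\beta_j$ are deterministic. Since $\tau_j\ge\eta$, we have $\lambda\beta_j\le\lambda N/m\le1/(1+N)$. Furthermore,

$$\sum_{j=1}^m\beta_j\le\eta N\log\frac{\tau_m}{\tau_0}=\eta N\log\frac1\eta.$$

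Applying Lemma A.2 conditionally for $j=m,m-1,\dots,1$, we obtain

$$\frac1\lambda\log\mathbb E_{\mathbb P}\big[e^{\lambda W^k}\big]\le\Big(1+\frac1N\Big)\frac{\eta N}2\log\frac1\eta\le\frac{\eta N}2\log\frac1\eta+\frac14.\qquad∎$$

*Proof of Theorem 3.7.* (a) Each $D^k$ is a strictly positive probability density, because $b_j^k$ depends only on $X_{j-1}$. The same is then true of $D$.

(b) Write $F=F(X_m)$. By Proposition 3.6(a), (B.1) and $D\ge D^k/|\mathcal K|$,

$$Y_q\le|\mathcal K|\,e^{7/4-(1-\eta)N/2}\max_{k\in\mathcal K}e^{W^k}.$$

Let $\lambda'=\lambda/(\lambda-1)\in(1,2]$. Interpolation between $L^1(\mathbb P)$ and $L^2(\mathbb P)$, with Lemma 2.6(c), gives

$$\|F\|_{L^{\lambda'}(\mathbb P)}\le p^{1-2/\lambda}\le q^{1-2/\lambda}\le eq.$$

By Proposition 3.6(b),

$$\Big\|\max_ke^{W^k}\Big\|_{L^\lambda(\mathbb P)}\le|\mathcal K|^{1/2}e^{1/4}\eta^{-\eta N/2}.$$

Hölder's inequality now yields

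$$\mathbb E_{\mathbb Q}[Y_q^2]=\mathbb E_{\mathbb P}[F\,Y_q]\le e^3|\mathcal K|^{3/2}\,q\,e^{-(1-\theta)N/2}.$$

By (B.2), $e^{-N/2}\le14\ell^{-1}(1+\sqrt N)^3q$, which gives the bound $V(q)$. The second bound follows from $\ell^{-1}\le\kappa$, $N\le3\kappa$ and $|\mathcal K|\le1+N/\sqrt{3L}\le C\kappa^{3/2}$.

(c) Fix $k$, $x$ and $\tau=\tau_j\in[1/m,3/2]$. Put $z(u)=Nx/(k\tau u)$ and $g(u)=y(z(u))-u$. If $g(u_*)\ge0$, then the left-hand side of (3.2) vanishes at $u_*$, and we select $u_*$. Otherwise $g(L)\ge0>g(u_*)$, and we bisect until (3.2) holds at the midpoint.

As $\psi(y)\le y^2/2$, condition (3.2) holds once $g(u)^2\le2N/(m\tau k^2)$. Since $\nabla y(z)=\nabla^2\varphi(z)z$, we have

$$|g'(u)|\le1+\Gamma|z(u)|^2/u\le1+(Nm|x|/L)^2.$$

From (B.2), $N\ge3L\ge9\sigma^2$. Hence $m,k,\sigma,u_*,N,1/N$ and $1/L$ are all bounded by polynomials in $\kappa$. The bisection thus ends after at most $C\log(2\kappa(1+|x|))$ queries.

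One sample requires $m|\mathcal K|\le C\kappa^{9/2}$ bisections and one evaluation of the payoff. Since $\mathbb E_{\mathbb Q}|X_j|\le\sqrt n+\sigma\max\mathcal K$, Jensen's inequality gives the claim. ∎

*Proof of Corollary 3.8.* In stage $i=0,1,\dots$, set $q=2^{-i}$. Let $\hat p$ be the median of $\lceil8\log((i+2)^2/\delta)\rceil$ independent averages, each of $\lceil64V(q)/(\varepsilon q)^2\rceil$ samples of $Y_q$. Return $\hat p$ if $\hat p\ge3q/8$, and otherwise pass to the next stage.

If $q\ge p$, the inequalities of Chebyshev and Hoeffding show that $|\hat p-p|\le\varepsilon q/4$ outside an event of probability at most $\delta/(i+2)^2$. With probability at least $1-\delta$, none of these events occurs. Assume this, and note that $q\ge p$ in stage zero.

If a stage with $q\ge p$ does not stop, then $p<3q/8+q/8=q/2$, so the next stage again has $q\ge p$. If it stops, then $p\ge q/4$, and the error is at most $\varepsilon p$. There are at most $1+\log_2(1/p)$ stages with $q\ge p$. In each of them $V(q)/q^2\le C\kappa^5p^{-\theta}$, which gives the sample bound. ∎

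*Proof of Theorem 4.1.* We use a paraboloid whose nearest points to the origin form a sphere, and hide a bump on that sphere. Let $\beta=1/\log(1/\eta)$. For a large parameter $R$, set

$$\rho=\beta R,\quad a=\sqrt{R^2-\rho^2},\quad h=R^2+a^2,\quad r=2R\sqrt{\theta/\beta},\quad\nu=\Big\lfloor\frac{\eta h}{2+6\beta}\Big\rfloor.$$

For small $\eta$ we have $\beta\le1/3$ and $2r\le\rho$. Also $\nu\le\eta R^2$. Let $n=1+\nu$, and write points as $(t,x)\in\mathbb R\times\mathbb R^\nu$.

Choose $Q\in C^2[0,\infty)$ with $Q(v)=v^2$ on $[0,R]$, with $0\le Q''\le2$, and with $Q''=0$ on $[2R,\infty)$. For $c\in\mathbb R^\nu$ with $|c|=\rho$, define

$$\varphi_0(t,x)=\frac{2at+Q(|x|)}h,\qquad\varphi_c(t,x)=\varphi_0(t,x)+\frac{\beta r^2}h\Big(\Big(1-\frac{|x-c|^2}{r^2}\Big)^+\Big)^3.$$

The Hessian of $\varphi_0$ in $x$ lies between $0$ and $2I_\nu/h$, and equals $2I_\nu/h$ on the support of the bump. The bump is $C^2$, and its Hessian has operator norm at most $6\beta/h\le2/h$. So all these functions are convex, with Laplacian at most $(2+6\beta)\nu/h\le\eta$. They vanish at the origin and have gradients bounded by $C/R$. For large $R$, they satisfy Assumption 2.1. Denote their prices by $p_0$ and $p_c$.

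*The prices are separated.* The point $(a,c)$ has norm $R$, and $\varphi_0(a,c)=1$. Hence $p_0\ge\underline p(R^2)$. Using (B.1) with $k=(1-\eta)h/2$, and $Q(v)\le v^2$, we also get

$$p_0\le\exp\Big(\frac{(1-\eta)^2a^2-(1-\eta)h}2\Big)\eta^{-\nu/2}\le e^{-(1-\theta)R^2/2}.$$

Thus $p_0\to0$ as $R\to\infty$, and $n\le\log(1/p_0)$ for small $\eta$ and large $R$.

On the other hand, $\varphi_c$ equals one at $(a-\beta r^2/(2a),c)$. The squared norm of this point is

$$R^2-\beta r^2+\frac{\beta^2r^4}{4a^2}\le R^2-\frac{\beta r^2}2=(1-2\theta)R^2.$$

By Lemma 2.6(b), $p_c\ge\underline p((1-2\theta)R^2)>4p_0$ for large $R$.

*There are many locations.* Take a maximal set $\mathcal C$ of points on the sphere $\{|c|=\rho\}$ with mutual distances greater than $2r$. The closed balls of radius $2r$ around them cover the sphere. By monotonicity of the surface area of convex bodies, each ball covers a fraction at most $(2r/\rho)^{\nu-1}$. Hence

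$$\log|\mathcal C|\ge(\nu-1)\log\frac{\beta^{3/2}}{4\sqrt\theta}.$$

As $R\to\infty$ and then $\eta\to0$, the ratio of the right-hand side to $\theta R^2/2$ tends to one. Moreover, $\log(1/p_0)\le R^2/2+O(\log R)$. For small $\eta$ and large $R$, we conclude that $|\mathcal C|\ge3p_0^{-(1-\varepsilon)\theta}$.

*The algorithm must inspect them.* Run the algorithm on $\varphi_0$, and let $E$ be the event that it succeeds within $M$ queries. Let $E_c$ be the event that it queries the cylinder $\{|x-c|\le r\}$. On $E\setminus E_c$, the run on $\varphi_c$ with the same random input is identical. Its output is at most $2p_0<p_c/2$, so it fails. Therefore $\mathbb P(E\setminus E_c)\le1/3$ and $\mathbb P(E\cap E_c)\ge1/3$. The cylinders are disjoint, so

$$M\ge\sum_{c\in\mathcal C}\mathbb P(E\cap E_c)\ge|\mathcal C|/3.\qquad∎$$

*Proof of Theorem 4.2.* Consider a graph with $n$ vertices, edge set $E$ and clique number $\omega$. We want to decide whether $\omega\ge\omega_0$, where $2\le\omega_0\le n$. We may assume that $n$ is large. By adding isolated vertices, at most quadrupling $n$, we may also assume that $n$ is a power of four. The theorem of Motzkin & Straus [18] states that

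$$\max_{|x|=1}\sum_{\{i,j\}\in E}x_i^2x_j^2=\frac12\Big(1-\frac1\omega\Big).$$

*The basket.* Identify the vertices with the field $\mathbb F_n$, and fix a function $\chi:\mathbb F_n\to\{-1,1\}$ that takes both values equally often. For each of the $n^4$ polynomials $P$ over $\mathbb F_n$ of degree at most three, let $\alpha_P=(\chi(P(i)))_i$. For uniformly random $P$, these signs are four-wise independent. Thus $\langle\alpha_P,x\rangle$ has second moment $|x|^2$ and fourth moment $3|x|^4-2\sum_ix_i^4$.

Form the following list of rational vectors $v$ with weights $c_v$:

- $e_i+e_j$ and $e_i-e_j$ for each edge $\{i,j\}$ with $i<j$, each with weight $1$;
- $e_i$ for each vertex $i$, with weight $2(n-\deg i)$;
- $\alpha_P/\sqrt n$ for each $P$, with weight $1/n$.

The total weight is $\bar c=n^3+O(n^2)$. The weights are chosen so that

$$\sum_vc_v\langle v,x\rangle^2=(n^2+2n)|x|^2,\qquad\sum_vc_v\langle v,x\rangle^4=3n|x|^4+12\sum_{\{i,j\}\in E}x_i^2x_j^2.$$

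Let $g(x)=\sum_vc_v\cosh\langle v,x\rangle$ and

$$G_\omega(t)=\bar c+\frac{n^2+2n}2\,t+\Big(\frac n8+\frac{1-1/\omega}4\Big)t^2.$$

For $|u|\le1$, we have $0\le\cosh u-1-u^2/2-u^4/24\le u^6/700$. Since $|v|^2\le2$, the sum $\sum_vc_v\langle v,x\rangle^6$ is at most $2(3n+6)|x|^6$. Consequently,

$$G_\omega(t)\le\max_{|x|^2=t}g(x)\le G_\omega(t)+nt^3,\qquad0\le t\le1/2.\tag{B.7}$$

We take $S=g(n^{-8}Z)$ and $K=G_{\omega_0}(n^{-4})$. This basket has $O(n^4)$ assets and is computable in polynomial time. We may assume $E\neq\emptyset$, so that $\sigma^2=2n^{-16}$. As $\bar c\le\mathbb E[S]\le\bar c\,e^{\sigma^2/2}$, we have

$$L=\big(\tfrac12+o(1)\big)n^{-5},\qquad\eta=(4+o(1))\,n^{-11}.$$

In particular, Lemma 2.6 applies to $\varphi(Z)=\log(S/\mathbb E[S])$. For every graph, $G_\omega(2n^{-4})\ge K$, and hence $R^2\le2n^{12}$. It follows that $\log(1/p)\le n^{12}+O(\log n)$, and

$$\kappa\le2n^{12},\qquad\eta\log(1/p)\le5n.\tag{B.8}$$

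*The case $\omega\ge\omega_0$.* By (B.7), $R^2\le n^{12}$. Lemma 2.6(b) gives

$$\log p\ge-n^{12}/2-O(\log n).$$

*The case $\omega<\omega_0$.* Now $G_\omega(n^{-4})\le K-n^{-10}/4$. Increasing $t$ from $n^{-4}$ to $n^{-4}+n^{-13}$ changes $G_\omega$ by $O(n^{-11})$, and the error term in (B.7) is also $O(n^{-11})$. Hence $S<K$ whenever $|Z|^2\le v_0:=n^{12}+n^3$.

We have $S/K\le e^{\sigma|Z|}\le e^{1+\sigma^2|Z|^2/4}$. With $\gamma=1-\sigma^2/2-n^{-12}$, it follows that

$$p\le\mathbb E\big[e^{1+\sigma^2|Z|^2/4}\,e^{\gamma(|Z|^2-v_0)/2}\big]=e^{1-\gamma v_0/2}\,n^{6n}.$$

Thus

$$\log p\le-n^{12}/2-n^3/2+O(n\log n).$$

Given $\hat p\in[p/2,2p]$, we distinguish the two cases by comparing $\log\hat p$ with $-n^{12}/2-n^3/4$. This proves (a). By (B.8), an algorithm as in (b) would solve the clique problem in time $\mathrm{poly}(n)\,e^{5cn}$. Allowing for the added vertices, this contradicts the randomized ETH if $20c<c_0$. ∎
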